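\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dcol}{d_{\mathsf{col}}}
\newcommand{\dcon}{d_{\mathsf{con}}}
\newcommand{\bcon}{\beta_{\mathsf{con}}}
\newcommand{\ddes}{d_{i,des}}
\newcommand{\Mu}{\overline{M}}
\newcommand{\Ml}{\underline{M}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\LARGE\bf Decentralized 2-D Control of Unicycle Platoons\\ under Limited Visual Feedback and a Common Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies planar platoons of kinematic unicycles in which each follower measures, without error, only the distance and bearing of its predecessor, and all followers share one speed limit. We design a static decentralized protocol that prevents collisions between successive vehicles and loss of visual contact, for any number of vehicles, as soon as this limit is no smaller than the leader's speed bound. The protocol also enforces prescribed exponential performance envelopes whenever any controller, even a centralized one, can enforce them from all admissible initial states. The exact threshold for this grows linearly with the platoon length. For smaller limits above the leader's bound, the envelopes are recovered by an explicit time, which is worst-case optimal if the desired distances lie in the lower half of the admissible range. The angular velocities have a bound that is independent of the platoon length and of optimal order in the initial safety margin.
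\end{abstract}

\section{Introduction}

A platoon of automated vehicles should form quickly and travel at accurate spacing, however many vehicles it contains. In practice its members have similar motors, so no follower can count on being faster than its predecessor. This matters especially in the plane. A follower that sees its predecessor at a bearing $\beta$ closes the gap at only $\cos\beta$ times its own speed, and such losses can multiply along the chain.

Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos \cite{source} applied prescribed performance control \cite{ppc} to planar unicycle platoons with limited cameras. Their Theorem~1 keeps all distance and bearing errors in exponentially shrinking envelopes, for any number $N$ of followers. It treats the velocities as unlimited and proves only that they are bounded. The estimate in its proof loses a constant factor at each vehicle, and the protocol can lose visual contact if the speeds are clipped (Remark~\ref{rem:clip}). Later designs cover car-like vehicles among obstacles \cite{delim} and uncertain dynamics \cite{tcst,dai}. To our knowledge, they do not determine the speed that the envelopes require.

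Bounds that are uniform in $N$ are mainly available for motion on a line \cite{kara,bb}. Most recently, Trakas, Bechlioulis and Berger \cite{tbb} obtained collision avoidance and link-wise velocity string stability under force limits. They use velocity measurements and a speed-dependent spacing, and prescribe no upper bound on the gaps, which a camera of finite range needs. In the plane, Morbidi, Bullo and Prattichizzo \cite{morbidi} maintain visibility with bounded inputs for vehicles that only move forward, but their conditions admit only chains of limited length. The planar design of \cite{bohara} assumes feasibility under saturation, and its string stability is proved for straight motion. On the negative side, a uniform convergence rate is known to cause large velocity peaks in long platoons \cite{peaking}.

In this paper, we strengthen Theorem~1 of \cite{source}. We keep its model, measurements, initial states and envelopes, and add a speed limit $V\in[\bar v,\infty]$, where $\bar v$ bounds the leader's speed. The case $V=\infty$ gives back its conclusion, through a different protocol. Our contributions are the following.

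\begin{itemize}
\item Successive vehicles neither collide nor lose visual contact, for every $N$ and every $V\geq\bar v$. Speeds propagate with gain one in every $L_q$ norm, up to an additive transient term.

\item The envelopes can be enforced from all admissible initial states if and only if $V\geq\bar v+l_dC_N$. Here $l_d$ is the rate of the distance envelopes and $C_N$ is their total contraction. Our protocol attains this threshold without knowing $N$ or $\bar v$.

\item For smaller $V>\bar v$, the envelopes hold from an explicit time on. No controller guarantees an earlier time when the desired distances lie in the lower half of the admissible range, as they do in \cite{source}.

\item For fixed finite $V$, angular velocities of order $1/\mu$ suffice for all $N$, where $\mu$ is the initial margin to the distance constraints. This order is necessary as $\mu\to0$.
\end{itemize}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:design} contains the protocol, its analysis, the lower bounds and two extensions. Section~\ref{sec:num} evaluates the bounds on the data of \cite{source}, and Section~\ref{sec:concl} concludes.

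\section{Problem Statement}\label{sec:problem}

Let $h(\varphi)=[\cos\varphi,\sin\varphi]^T$. A leader, with index $0$, and $N$ followers obey
\begin{equation}
\dot p_i=v_ih(\varphi_i),\qquad \dot\varphi_i=\omega_i,\qquad i=0,\dots,N, \label{eq:model}
\end{equation}
where $p_i\in\mathbb R^2$ is the position and $\varphi_i\in\mathbb R$ the orientation. The leader's inputs are piecewise continuous and bounded, with $|v_0|\leq\bar v$ for some $\bar v>0$ that the followers do not know. The followers are subject to
\begin{equation}
|v_i(t)|\leq V,\qquad \bar v\leq V\leq\infty. \label{eq:limit}
\end{equation}
The restriction $V\geq\bar v$ is necessary, since otherwise the leader can simply drive out of sight.

The camera of vehicle $i$ supplies the distance $d_i$ and the bearing $\beta_i$, defined by $p_{i-1}-p_i=d_ih(\varphi_i+\beta_i)$. With $\alpha_i=\varphi_i+\beta_i-\varphi_{i-1}$, we have
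\begin{equation}
\begin{aligned}
\dot d_i&=v_{i-1}\cos\alpha_i-v_i\cos\beta_i,\\
\dot\beta_i&=-\omega_i+(v_i\sin\beta_i-v_{i-1}\sin\alpha_i)/d_i .
\end{aligned} \label{eq:rel}
\end{equation}
The objective is to make $e_i=d_i-\ddes$ and $\beta_i$ small while respecting the collision and connectivity constraints
\begin{equation}
\dcol<d_i(t)<\dcon,\qquad |\beta_i(t)|<\bcon, \label{eq:safe}
\end{equation}
where $0<\dcol<\ddes<\dcon$ and $0<\bcon<\pi/2$. The only condition on the initial state is that of \cite{source}.

\textbf{Assumption A1.} The inequalities (\ref{eq:safe}) hold at $t=0$ for $i=1,\dots,N$.

\section{Control Design}\label{sec:design}

We adopt the performance specifications of \cite{source}. Set
\[
\Ml_i=\ddes-\dcol,\qquad \Mu_i=\dcon-\ddes,
\]
and $M_i=\max\{\Ml_i,\Mu_i\}$. Given rates $l_d,l_\beta>0$ and accuracies $0<\rho_{d,\infty}<\min_iM_i$, $0<\rho_{\beta,\infty}<\bcon$, write $E(t)=e^{-l_dt}$, $\rho_i^\infty=\rho_{d,\infty}/M_i$ and
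\begin{align*}
\rho_i(t)&=(1-\rho_i^\infty)E(t)+\rho_i^\infty,\\
\rho_\beta(t)&=\big(1-\tfrac{\rho_{\beta,\infty}}{\bcon}\big)e^{-l_\beta t}+\tfrac{\rho_{\beta,\infty}}{\bcon}.
\end{align*}
Prescribed performance means that
\begin{gather}
-\Ml_i\rho_i(t)<e_i(t)<\Mu_i\rho_i(t), \label{eq:ppd}\\
|\beta_i(t)|<\bcon\rho_\beta(t). \label{eq:ppb}
\end{gather}
During $[0,t]$, the wider side of (\ref{eq:ppd}) moves inward by $S_i(1-E(t))$, where
\[
S_i=M_i-\rho_{d,\infty}.
\]
We denote the cumulative contraction by $C_i=S_1+\dots+S_i$, with $C_0=0$.

\subsection{Decentralized Control Protocol}

Each follower carries two virtual points, one ahead of it and one behind it. When the gap is too large, the front point moves straight toward the predecessor. When the gap is too small, the rear point moves straight away from it. Neither motion suffers a cosine loss. Controlling an off-axle point is a standard device \cite{das,lawton}, and the underlying fact that a towed axle is never faster than its hitch is classical, see e.g.\ \cite{levi}. Here the two points serve to enclose $d_i$ between two quantities that behave like gaps on a line.

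\textbf{Step I.} \textit{From its first measurement, vehicle $i$ selects}
\begin{gather*}
0<\mu_i\leq\min\{\dcon-d_i(0),\,d_i(0)-\dcol\},\\
|\beta_i(0)|/\bcon\leq b_i<1,
\end{gather*}
\textit{together with arbitrary gains $k_{d_i},k_{\beta_i}>0$, and sets}
\begin{equation}
\begin{aligned}
L_i&=\min\Big\{\frac{\dcol}{2},\frac{\mu_i}{2\bcon^2}\Big\},\\
\eta_i&=\min\Big\{\frac{\mu_i}{4},\,S_i,\,\frac{\rho_i^\infty}{4}\min\{\Ml_i,\Mu_i\}\Big\}.
\end{aligned} \label{eq:par}
\end{equation}

\textbf{Step II.} \textit{It computes the distances $r_i^\pm$ and bearings $\beta_i^\pm\in(-\pi,\pi)$ of the predecessor from the points $p_i\pm L_ih(\varphi_i)$, that is,}
\begin{equation}
r_i^\pm h(\beta_i^\pm)=[\,d_i\cos\beta_i\mp L_i,\ d_i\sin\beta_i\,]^T. \label{eq:virt}
\end{equation}
\textit{With $D_i^\pm=r_i^\pm\pm L_i$, it then forms}
\begin{equation}
\begin{aligned}
\chi_i^+&=D_i^+-\ddes-\Mu_i\rho_i+\eta_i(1+E),\\
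\chi_i^-&=\ddes-D_i^--\Ml_i\rho_i+\eta_i(1+E),\\
\xi_i&=\beta_i/(\bcon\rho_\beta\rho_i).
\end{aligned} \label{eq:chi}
\end{equation}

\textbf{Step III.} \textit{Let $\Psi(x)$ equal $0$ for $x\leq0$, $-\ln(1-x)$ for $0\leq x<1$, and $+\infty$ for $x\geq1$. With}
\begin{gather*}
f_i(x)=\min\{V,k_{d_i}\Psi(x/\eta_i)\},\qquad s_i^\pm=f_i(\chi_i^\pm),\\
w_i=k_{\beta_i}\sgn(\xi_i)\,\Psi\Big(\frac{|\xi_i|-b_i}{1-b_i}\Big),
\end{gather*}
\textit{vehicle $i$ applies}
\begin{equation}
\begin{aligned}
v_i&=s_i^+\cos\beta_i^+-s_i^-\cos\beta_i^-,\\
\omega_i&=(s_i^+\sin\beta_i^++s_i^-\sin\beta_i^-)/L_i+w_i .
\end{aligned} \label{eq:law}
\end{equation}

\begin{remark}
The law (\ref{eq:law}) is an explicit function of $t$, $d_i$ and $\beta_i$, with a logarithmic barrier as in \cite{ppc,source}. A vehicle needs no communication or velocity measurement, and knows neither $N$, $\bar v$ nor its place in the platoon. Unlike in \cite{source}, two parameters depend on the first measurement. If common margins are known in advance, all followers may use the same $\mu_i$ and $b_i$.
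\end{remark}

\subsection{Stability Analysis}

Our main result is stated next, with $\|\cdot\|_q$ the $L_q$ norm on an arbitrary interval $[0,T]$.

\begin{theorem}\label{th:main}
Let $N\geq1$ and $V\in[\bar v,\infty]$. Under \textbf{Assumption A1}, the platoon (\ref{eq:model}) with the protocol (\ref{eq:par})--(\ref{eq:law}) has a unique solution on $[0,\infty)$, and the following hold for $i=1,\dots,N$.

(i) The constraints (\ref{eq:safe}) and the bearing envelope (\ref{eq:ppb}) are satisfied for all $t\geq0$.

(ii) The distance envelope (\ref{eq:ppd}) is satisfied at every $t>0$ for which
\begin{equation}
(V-\bar v)\,t\geq(1-e^{-l_dt})\,C_i. \label{eq:cond}
\end{equation}
In particular, it is satisfied for all $t\geq0$ if $V\geq\bar v+l_dC_i$, and for all $t\geq C_i/(V-\bar v)$ if $V>\bar v$.

(iii) With $U_i=\min\{V,\bar v+l_dC_i\}$, we have $|v_i|\leq U_i$ and
\begin{equation}
|\omega_i|\leq U_i\Big(\frac{2\bcon}{L_i}+\frac1{\dcol}\Big)+(l_d+l_\beta)\bcon. \label{eq:om}
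\end{equation}

(iv) $\|v_i\|_q\leq\|v_{i-1}\|_q+l_d^{1-1/q}S_i$ for every $q\in[1,\infty]$.
\end{theorem}

\begin{proof}
The argument has three phases. Phase A establishes local existence and shows that $s_i^+$ and $s_i^-$ are never active together. Phase B reduces each link to a scalar differential inequality and yields (i), (iii) and (iv). Phase C derives (ii) by comparison with a chain of fluid queues.

In Phases A and B we use induction on $i$. Thus we assume that vehicle $i-1$ has a trajectory on $[0,\infty)$ with $|v_{i-1}|\leq U_{i-1}$, which is true for the leader, and we omit the index $i$ where no confusion arises. Differential inequalities are meant almost everywhere.

\textit{Phase A.} Let $\mathcal O$ be the relatively open set of $(t,p_i,\varphi_i)$, $t\geq0$, on which $\dcol<d<\dcon$, $|\xi|<1$ and, if $V=\infty$, also $\chi^\pm<\eta$. The first two conditions give $L\leq d/2$, $\cos\beta>0$ and $L\beta^2\leq\mu\rho/2$. Hence, by (\ref{eq:virt}),
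\begin{equation}
\tfrac d2\leq d-L\leq r^+\leq\tfrac{3d}2,\qquad d\leq r^-\leq d+L. \label{eq:r}
\end{equation}
Both $(r^+)^2-(d-L)^2$ and $(d+L)^2-(r^-)^2$ equal $2dL(1-\cos\beta)\leq dL\beta^2$. Dividing by $r^++d-L\geq d$ and by $r^-+d+L\geq2d$ respectively, we obtain
\begin{equation}
d-\frac{\mu\rho}4\leq D^-\leq d\leq D^+\leq d+\frac{\mu\rho}2. \label{eq:encl}
\end{equation}
At $t=0$ we have $|\xi|\leq b<1$, so (\ref{eq:encl}) applies and gives
\begin{equation}
\begin{aligned}
\chi^+(0)&=D^+(0)-\dcon+2\eta\leq0,\\
\chi^-(0)&=\dcol-D^-(0)+2\eta<0 .
\end{aligned} \label{eq:init}
\end{equation}
The initial state therefore lies in $\mathcal O$, and $s^\pm(0)=w(0)=0$. The closed loop is locally Lipschitz on $\mathcal O$, so it has a unique maximal solution in $\mathcal O$, on an interval $[0,\tau_{\max})$.

Let $\Delta=\Ml+\Mu=\dcon-\dcol$. Step I ensures $\mu\leq\Delta/2$ and $4\eta\leq\Delta\rho/2$. Consequently, on $\mathcal O$,
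\begin{equation}
\chi^++\chi^-\leq\tfrac34\mu\rho-\Delta\rho+4\eta\leq-\tfrac18\Delta\rho<0, \label{eq:excl}
\end{equation}
and at most one of $s^+,s^-$ is nonzero. We set
\[
\chi=\max\{0,\chi^+,\chi^-\},\qquad s=f(\chi)=s^++s^-,
\]
and note that $|v|\leq s$.

\textit{Phase B.} The virtual points have velocities $vh(\varphi)\pm L\omega h(\varphi+\frac\pi2)$. Writing $\alpha^\pm=\varphi+\beta^\pm-\varphi_{i-1}$, we get
\[
\dot D^\pm=v_{i-1}\cos\alpha^\pm-v\cos\beta^\pm\mp L\omega\sin\beta^\pm .
\]
Substitution of (\ref{eq:law}) gives, when $s^-=0$,
\begin{equation}
\dot D^+=v_{i-1}\cos\alpha^+-s^+-Lw\sin\beta^+, \label{eq:Dp}
\end{equation}
and, when $s^+=0$,
\begin{equation}
\dot D^-=v_{i-1}\cos\alpha^-+s^-+Lw\sin\beta^-. \label{eq:Dm}
\end{equation}
Here $w\sin\beta^\pm\geq0$, because $w\beta\geq0$ and $\sin\beta^\pm$ has the sign of $\beta$. The explicitly time-dependent terms of $\chi^\pm$ in (\ref{eq:chi}) have derivatives at most
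\[
\sigma_i(t)=l_d(S_i-\eta_i)E(t)\geq0 .
\]
By (\ref{eq:excl}), we may use (\ref{eq:Dp}) where $\chi^+>0$ and (\ref{eq:Dm}) where $\chi^->0$. Almost everywhere on the remaining set, $\dot\chi=s=0$. We arrive at
\begin{equation}
\dot\chi_i\leq|v_{i-1}|+\sigma_i-f_i(\chi_i),\qquad\chi_i(0)=0. \label{eq:key}
\end{equation}

To bound the speed, let $1\leq q<\infty$ and $T<\tau_{\max}$. Multiply (\ref{eq:key}) by $s^{q-1}$ (by $1$ if $q=1$) and integrate. Since
\[
\int_0^Ts^{q-1}\dot\chi\,dt=\int_0^{\chi(T)}f(x)^{q-1}dx\geq0,
\]
H\"older's inequality yields
\[
\|s\|_q\leq\|v_{i-1}\|_q+\|\sigma\|_q\leq\|v_{i-1}\|_q+l_d^{1-1/q}S.
\]
Letting $q\to\infty$ extends this to $q=\infty$. This proves (iv) for $T<\tau_{\max}$ and, as $s\leq V$, also $|v|\leq s\leq U_i$. If $V=\infty$, it follows that
\begin{equation}
\chi\leq\eta\,(1-e^{-U_i/k_d})<\eta. \label{eq:inf}
\end{equation}

To bound the distance, define
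\begin{align*}
\overline d&=\max\{\dcon-\eta,\ \ddes+\Mu\rho^\infty\}<\dcon,\\
\underline d&=\min\{\dcol+\eta,\ \ddes-\Ml\rho^\infty\}>\dcol .
\end{align*}
The quantity $\ddes+\Mu\rho-\eta E$ is affine in $E\in[0,1]$, hence at most $\overline d$. So $D^+>\overline d$ implies $\chi^+>\eta$. This can occur only for finite $V$, and then $s^+=V\geq|v_{i-1}|$, so that $\dot D^+\leq0$ by (\ref{eq:Dp}). In the same way, $D^-<\underline d$ implies $\dot D^-\geq0$. Together with (\ref{eq:init}), we conclude that
\begin{equation}
\underline d\leq D^-\leq d\leq D^+\leq\overline d\quad\text{on }[0,\tau_{\max}). \label{eq:dbound}
\end{equation}

To bound the bearing, note that $v\leq s^+$, since $\cos\beta^->0$. Also $r^+L\leq d^2$ by (\ref{eq:r}), which gives $|\sin\beta^+|/L\geq|\sin\beta|/d$. Hence (\ref{eq:rel}) implies $\frac{d}{dt}|\beta|\leq U_{i-1}/\dcol-|w|$ for $\beta\neq0$. The function $B=\bcon\rho_\beta\rho$ satisfies $|\dot B|\leq(l_d+l_\beta)\bcon$, and so
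\[
B\tfrac{d}{dt}|\xi|\leq W-|w|,\qquad W=\frac{U_{i-1}}{\dcol}+(l_d+l_\beta)\bcon .
\]
Now $|w|>W$ exactly when $|\xi|>\bar\xi:=1-(1-b)e^{-W/k_\beta}$, and $|\xi(0)|\leq b<\bar\xi$. Therefore
\begin{equation}
|\xi|\leq\bar\xi<1,\qquad|w|\leq W\quad\text{on }[0,\tau_{\max}). \label{eq:xibound}
\end{equation}
Since $|\sin\beta^\pm|=d|\sin\beta|/r^\pm\leq2\bcon$, (\ref{eq:om}) follows.

If $\tau_{\max}$ were finite, (\ref{eq:inf})--(\ref{eq:xibound}) and the input bounds would confine the graph of the solution to a compact subset of $\mathcal O$, contrary to maximality. Thus $\tau_{\max}=\infty$. This closes the induction and proves (i), (iii) and (iv).

\textit{Phase C.} By (\ref{eq:chi}) and (\ref{eq:encl}), a violation of (\ref{eq:ppd}) at time $t$ implies $\chi_i(t)>\eta_i$. For $V=\infty$ this is excluded by (\ref{eq:inf}), so let $V$ be finite. Each $f_j$ is then nondecreasing and globally Lipschitz. Put $a_j=\bar v+\sigma_1+\dots+\sigma_j$ and $\bar s_0=a_0=\bar v$, and consider the system
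\begin{equation}
\dot z_j=\bar s_{j-1}+\sigma_j-\bar s_j,\qquad\bar s_j=f_j(z_j), \label{eq:queue}
\end{equation}
where $z_j(0)\in[0,\eta_j)$ is determined by
\[
k_{d_j}\Psi(z_j(0)/\eta_j)=\min\{V,a_j(0)\}.
\]
We establish three properties of it.

First, $0\leq\chi_j\leq z_j$. Indeed, if $|v_{j-1}|\leq\bar s_{j-1}$, then by (\ref{eq:key}) the difference $\chi_j-z_j$ cannot increase while it is positive. It starts nonpositive, so $\chi_j\leq z_j$ and $|v_j|\leq\bar s_j$. The claim follows by induction.

Second, $\bar s_j$ is nonincreasing and $\bar s_j\geq\min\{V,a_j\}$. This holds for $j=0$. If it holds for $j-1$, the inflow $u=\bar s_{j-1}+\sigma_j$ is continuous and nonincreasing, and $\bar s_j(0)=\min\{V,u(0)\}$. Let $t_*\in[0,\infty]$ be the first time at which $\dot z_j\leq0$. If $t_*>0$, then $u(0)>\bar s_j(0)$, which forces $\bar s_j(0)=V$, and hence $\bar s_j=V$ on $[0,t_*)$. From $t_*$ on, $\dot z_j\leq0$. Otherwise $\dot z_j$ would vanish at some $t_1$ and be positive on an interval $(t_1,t_2]$, although $\dot z_j=u-f_j(z_j)$ is nonincreasing there. Thus $\bar s_j$ is nonincreasing, and $\bar s_j\geq\min\{V,u\}\geq\min\{V,a_j\}$.

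Third,
\begin{equation}
z_j(t)\geq E(t)z_j(0). \label{eq:zlow}
\end{equation}
To see this, note that $a_j(t)\geq E(t)a_j(0)$, so the second property gives $\bar s_j(t)\geq E(t)\bar s_j(0)$. On $[0,1)$, $\Psi$ is convex and strictly increasing with $\Psi(0)=0$. If (\ref{eq:zlow}) failed, we would get the contradiction
\[
\bar s_j(t)<k_{d_j}\Psi\big(E(t)z_j(0)/\eta_j\big)\leq E(t)\bar s_j(0).
\]

Suppose now that vehicle $i$ violates (\ref{eq:ppd}) at time $t>0$. Then $z_i(t)>\eta_i$, so $\bar s_i(t)=V$, and by monotonicity $\bar s_i=V$ on all of $[0,t]$. Summing (\ref{eq:queue}) over $j\leq i$ and integrating, we find
\begin{multline*}
\sum_{j\leq i}\big(z_j(t)-z_j(0)\big)\\
=(\bar v-V)t+(1-E(t))\sum_{j\leq i}(S_j-\eta_j).
\end{multline*}
By (\ref{eq:zlow}) and $z_j(0)<\eta_j$, the left side exceeds $-(1-E(t))\sum_{j\leq i}\eta_j$. The terms in $\eta_j$ cancel and leave $(V-\bar v)t<(1-E(t))C_i$, so (\ref{eq:cond}) fails. The two special cases in (ii) follow from $1-E(t)\leq\min\{l_dt,1\}$ and, at $t=0$, from \textbf{Assumption A1}.
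\end{proof}

\begin{remark}\label{rem:clip}
With $V=\infty$, Theorem~\ref{th:main} gives the envelopes of \cite[Theorem~1]{source} under the same hypotheses. It adds a speed bound that grows only linearly in $i$ and depends on neither the gains nor the initial state.

Clipping the speeds of \cite{source} at a finite $V$ (with $v_i=V$ above the envelope) does not even give (i). Take $N=2$, $d_1(0)=d_2(0)=\dcon-\epsilon$, $\alpha_2(0)=0$ and $\beta_2(0)\neq0$. The angular velocities in \cite{source} do not depend on the distances. Hence, on a time interval independent of small $\epsilon$, we have $v_1=V$ and $\dot d_2\geq V(1-\cos\beta_2(0))/2$. Visual contact is lost when $\epsilon$ is small enough, however large $V$ is.
\end{remark}

\subsection{Optimality}

We now show that the conditions above belong to the problem and not to our design. By a \emph{motion} we mean any measurable, locally bounded inputs of the followers that satisfy (\ref{eq:limit}). They may be chosen centrally, with full knowledge of the leader's future.

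\begin{theorem}\label{th:lower}
Let $\bar v\leq V<\infty$, $v_0\equiv\bar v$ and $\omega_0\equiv0$. All initial states below are subject to \textbf{Assumption A1}.

(a) If from every initial state some motion satisfies (\ref{eq:ppd}) for all $i\leq N$ and all $t\geq0$, then $V\geq\bar v+l_dC_N$.

(b) Let $\ddes\leq(\dcol+\dcon)/2$ for all $i$, and fix $t>0$. If from every initial state some motion satisfies (\ref{eq:ppd}) at time $t$ for all $i\leq N$, then (\ref{eq:cond}) holds with $i=N$.

(c) Let $0<\mu\leq(\dcon-\dcol)/2$. Suppose that, for every $N$ and every initial state with all $d_i(0)\in[\dcol+\mu,\dcon-\mu]$, some motion with $|\omega_i|\leq\Omega$ satisfies (\ref{eq:safe}) for all $i$ and $t$. Then
\begin{equation}
\Omega\geq\frac{\bar v^2\bcon^3}{25\,V\mu}-\frac{2V}{\dcol}. \label{eq:omlow}
\end{equation}
\end{theorem}

\begin{proof}
For (a) and (b), let $n=h(\varphi_0)$ and $X_i=n^T(p_i(t)-p_i(0))$, so that $X_0=\bar vt$ and $X_N\leq Vt$. Take $\epsilon>0$ small and $\beta_i(0)=0$. If $\Mu_i\geq\Ml_i$, place $p_i(0)=p_{i-1}(0)-(\dcon-\epsilon)n$. Then (\ref{eq:ppd}) at time $t$ implies
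\[
\dcon-\epsilon+X_{i-1}-X_i\leq d_i(t)<\dcon-S_i(1-E(t)),
\]
that is,
\begin{equation}
X_i-X_{i-1}>S_i(1-E(t))-\epsilon. \label{eq:X}
\end{equation}
In (b) all links are of this kind. Summing (\ref{eq:X}) and letting $\epsilon\to0$ proves (b).

If $\Mu_i<\Ml_i$, place $p_i(0)=p_{i-1}(0)+(\dcol+\epsilon)n$. For $c>0$ and $y\in\mathbb R^2$ we have $|cn+y|\leq c+n^Ty+|y|^2/(2c)$. The relative displacement of the two vehicles has length at most $2Vt$, so
\[
d_i(t)\leq\dcol+\epsilon+X_i-X_{i-1}+2V^2t^2/\dcol .
\]
Since (\ref{eq:ppd}) requires $d_i(t)>\dcol+S_i(1-E(t))$, (\ref{eq:X}) holds with an additional error $2V^2t^2/\dcol$. Summing over all links and letting $\epsilon\to0$ gives
\[
(V-\bar v)t\geq(1-E(t))C_N-2NV^2t^2/\dcol .
\]
Dividing by $t$ and letting $t\to0$ proves (a).

For (c), fix $\theta\in(0,\bcon)$ and start from the zigzag $d_i(0)=\dcon-\mu$, $\alpha_i(0)=0$, $\beta_i(0)=(-1)^i\theta$. By (\ref{eq:rel}), $|\dot\alpha_i|$ and $|\dot\beta_i|$ are at most $\Lambda=\Omega+2V/\dcol$. Put
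\[
\kappa=1-\cos\theta,\quad T=\frac{\kappa\bar v}{2V\bcon\Lambda},\quad Y_i=\int_0^Tv_i\,dt .
\]
As $\Lambda T\leq\bcon$, both $1-\cos\alpha_i$ and $|\cos\beta_i-\cos\theta|$ are at most $\bcon\Lambda t$ on $[0,T]$. Integrating $\dot d_i$ and using $V\bcon\Lambda T^2=\kappa\bar vT/2$, we obtain
\[
\mu>d_i(T)-d_i(0)\geq Y_{i-1}-Y_i\cos\theta-\kappa\bar vT/2 .
\]
With $Y_*=\mu/\kappa+\bar vT/2$, this reads $(Y_i-Y_*)\cos\theta>Y_{i-1}-Y_*$. Hence
\[
VT-Y_*\geq Y_N-Y_*>(\bar vT-Y_*)/\cos^N\theta .
\]
Since $N$ is arbitrary, $\bar vT\leq Y_*$, which is equivalent to $\Lambda\geq\kappa^2\bar v^2/(4V\bcon\mu)$. Finally, let $\theta\to\bcon$ and use $1-\cos\bcon\geq4\bcon^2/\pi^2$ and $\pi^4<100$.
\end{proof}

\begin{remark}
Parts (a) and (b) match Theorem~\ref{th:main}(ii) exactly. In the worst case, central coordination therefore cannot lower the required speed, and under the hypothesis of (b) it cannot shorten the recovery either. For fixed finite $V$ and $\mu_i=\mu\to0$, the bound (\ref{eq:om}) is at most $4V\bcon^3/\mu+O(1)$, uniformly in $N$ and in the steady state accuracies. Its leading term is within a factor $100(V/\bar v)^2$ of that of (\ref{eq:omlow}). We do not claim that this constant is optimal.
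\end{remark}

\subsection{Extensions}

Like \cite{source}, Theorem~\ref{th:main} separates only successive vehicles. If the route keeps a general direction, all pairs are separated.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, let $I$ be a closed interval of length less than $\pi/2$, and let $v_0(t)\geq0$, $\varphi_0(t)\in I$ for all $t$. Suppose that each follower has $\varphi_i(0)\in I$, $\varphi_i(0)+2\beta_i(0)\in I$ and $d_i(0)\geq\ddes+\mu_i$. Then, at all times, $v_i\geq0$, $\varphi_i\in I$ and $|p_i-p_j|>\sqrt{|i-j|}\,\dcol$ for $i\neq j$.
\end{corollary}

\begin{proof}
Assume inductively that $v_{i-1}\geq0$ and $\varphi_{i-1}\in I$, and omit the index $i$. Let $\vartheta=\varphi+\beta^+$. By (\ref{eq:virt}), $\beta^-$ and $\beta$ lie between $0$ and $\beta^+$. In the triangle formed by $p_i$, $p_{i-1}$ and the front point, the angles $|\beta^+-\beta|$ and $|\beta|$ face the sides $L\leq r^+$. Hence $|\beta^+|\leq2|\beta|$ and $\vartheta(0)\in I$.

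Let $[0,t_1)$ be the maximal interval on which $\chi^-<0$. On it, $\dot\varphi$ is zero or has the sign of $\vartheta-\varphi$, and
\[
r^+\dot\vartheta=v_{i-1}\sin(\varphi_{i-1}-\vartheta)-Lw\cos\beta^+ .
\]
Consider the smallest interval containing $I$, $\varphi$ and $\vartheta$. While its length is below $\pi/2$, whichever of $\varphi,\vartheta$ lies at its upper end has nonpositive derivative, and symmetrically at its lower end. The interval thus cannot grow, and $\varphi,\vartheta\in I$ on $[0,t_1)$.

It follows that $\cos\alpha^-\geq0$, so (\ref{eq:Dm}) gives $\dot D^-\geq0$ whenever $s^+=0$. If instead $s^+>0$, then $D^+>\ddes+\Mu\rho/2$ by (\ref{eq:par}) and (\ref{eq:chi}). In that case (\ref{eq:encl}) and $\Mu\geq2\mu$ give $D^->\ddes$. Since also $D^-(0)>\ddes$, we get $D^-\geq\ddes$ and hence $\chi^-\leq-2\eta$ on $[0,t_1)$. Therefore $t_1=\infty$ and $v=s^+\cos\beta^+\geq0$, which closes the induction.

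All vectors $p_{k-1}-p_k$ now have directions in $I$, so their inner products are nonnegative. For $j<i$ this gives $|p_i-p_j|^2\geq\sum_{j<k\leq i}d_k^2>(i-j)\dcol^2$.
\end{proof}

The commands (\ref{eq:law}) start from zero and vary at a rate bounded independently of $N$. The standard sliding mode argument \cite{utkin} therefore carries Theorem~\ref{th:main} over to vehicles with inertia, provided that they measure their own velocities and can switch ideally.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, let $V<\infty$ and let all followers use the same parameters. Suppose that they start at rest and obey
\[
m_i\dot v_i=F_i+\delta_i(t),\qquad J_i\dot\omega_i=G_i+\delta_i'(t),
\]
with unknown $m_i,J_i\in(0,\bar m]$ and unknown measurable disturbances bounded by $\bar\delta$. Denote the commands (\ref{eq:law}) by $v_i^c,\omega_i^c$. There is a $K$, independent of $N$, such that every Filippov solution under
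\[
F_i=-K\sgn(v_i-v_i^c),\qquad G_i=-K\sgn(\omega_i-\omega_i^c)
\]
coincides with the solution of Theorem~\ref{th:main}.
\end{corollary}

\begin{proof}
Replace $U_{i-1}$ and $U_i$ by $V$ in (\ref{eq:om}) and (\ref{eq:xibound}). Along the kinematic solution, $(E,e^{-l_\beta t},d_i,\beta_i,v_i,\omega_i)$ then stays in a compact set that is independent of $i$ and $N$, and near which the commands are Lipschitz. By (\ref{eq:rel}), $|\dot v_i^c|$ and $|\dot\omega_i^c|$ are bounded by a common constant $c$ as long as all vehicles are near this set. Take $K>\bar mc+\bar\delta$.

The two solutions agree at $t=0$. If they agree up to some time, then $|v_i-v_i^c|$ and $|\omega_i-\omega_i^c|$ are nonincreasing for a while afterwards, and so remain zero. By continuity and uniqueness of the kinematic solution, the two agree for all $t$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

We evaluate the bounds for the data of \cite{source}: $\ddes=0.75$\,m, $\dcol=0.0375$\,m, $\dcon=2$\,m, $\bcon=45^\circ$, $l_d=0.5$\,s$^{-1}$ and $\rho_{d,\infty}=0.0625$\,m. The numbers come from the formulas above and not from simulation. Here $S_i=1.1875$\,m, and Theorem~\ref{th:lower}(b) applies.

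The table lists the least speed reserve $V-\bar v$ with which the envelopes can be kept at all times from every admissible initial state. It also lists the optimal worst-case recovery time when the reserve is only $1$\,m/s.

\begin{center}
\begin{tabular}{r|c|c}
$N$ & least reserve (m/s) & recovery time (s)\\ \hline
1 & 0.59 & 0\\
7 & 4.16 & 8.17\\
20 & 11.88 & 23.75\\
100 & 59.38 & 118.75
\end{tabular}
\end{center}

In every row, (\ref{eq:safe}) and (\ref{eq:ppb}) hold throughout, even with no reserve. The angular bound (\ref{eq:om}) is large for these data, since $\dcol$ is very small. For $\mu_i\geq0.024$\,m, the coefficient of $U_i$ is about $110$\,rad/m.

\section{Conclusions}\label{sec:concl}

We presented a camera-based decentralized protocol for planar unicycle platoons under a common speed limit. It keeps successive vehicles apart and in visual contact whenever the followers are as fast as the leader. It also achieves the prescribed performance of \cite{source} at the smallest limit for which any controller can guarantee it. As in \cite{source}, the analysis assumes exact measurements and vehicles that can reverse and turn in place. Three questions remain open: i) the effect of measurement noise, ii) the extension to a bounded turning radius, and iii) the optimal recovery time when a desired distance lies in the upper half of the admissible range.

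\begin{thebibliography}{99}

\bibitem{source} C.~K. Verginis, C.~P. Bechlioulis, D.~V. Dimarogonas, and K.~J. Kyriakopoulos, ``Decentralized 2-D control of vehicular platoons under limited visual feedback,'' arXiv:1702.03097, 2017.

\bibitem{ppc} C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4, pp. 1217--1226, 2014.

\bibitem{delim} I.~M. Delimpaltadakis, C.~P. Bechlioulis, and K.~J. Kyriakopoulos, ``Decentralized platooning with obstacle avoidance for car-like vehicles with limited sensing,'' \emph{IEEE Robotics and Automation Letters}, vol.~3, no.~2, 2018.

\bibitem{tcst} C.~K. Verginis, C.~P. Bechlioulis, D.~V. Dimarogonas, and K.~J. Kyriakopoulos, ``Robust distributed control protocols for large vehicular platoons with prescribed transient and steady-state performance,'' \emph{IEEE Transactions on Control Systems Technology}, vol.~26, no.~1, 2018.

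\bibitem{dai} S.-L. Dai, S.~He, X.~Chen, and X.~Jin, ``Adaptive leader--follower formation control of nonholonomic mobile robots with prescribed transient and steady-state performance,'' \emph{IEEE Transactions on Industrial Informatics}, vol.~16, no.~6, 2020.

\bibitem{kara} I.~Karafyllis, D.~Theodosis, and M.~Papageorgiou, ``Nonlinear adaptive cruise control of vehicular platoons,'' arXiv:2007.07054, 2020.

\bibitem{bb} T.~Berger and B.~Besselink, ``String stability and guaranteed safety via funnel cruise control for vehicle platoons,'' arXiv:2405.07262, 2024.

\bibitem{tbb} P.~S. Trakas, C.~P. Bechlioulis, and T.~Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

\bibitem{morbidi} F.~Morbidi, F.~Bullo, and D.~Prattichizzo, ``Visibility maintenance via controlled invariance for leader-follower Dubins-like vehicles,'' arXiv:1011.6127, 2010.

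\bibitem{bohara} V.~Bohara and S.~Farzan, ``Safety-critical formation control of non-holonomic multi-robot systems in communication-limited environments,'' arXiv:2406.13707, 2024.

\bibitem{peaking} M.~R. Jovanovi\'c, J.~M. Fowler, B.~Bamieh, and R.~D'Andrea, ``On the peaking phenomenon in the control of vehicular platoons,'' \emph{Systems \& Control Letters}, vol.~57, no.~7, 2008.

\bibitem{das} A.~Das, R.~Fierro, V.~Kumar, J.~Ostrowski, J.~Spletzer, and C.~Taylor, ``A vision-based formation control framework,'' \emph{IEEE Transactions on Robotics and Automation}, vol.~18, no.~5, pp. 813--825, 2002.

\bibitem{lawton} J.~Lawton, R.~Beard, and B.~Young, ``A decentralized approach to formation maneuvers,'' \emph{IEEE Transactions on Robotics and Automation}, vol.~19, no.~6, pp. 933--941, 2003.

\bibitem{levi} M.~Levi and S.~Tabachnikov, ``On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture and oscillation of unicycle tracks,'' arXiv:0801.4396, 2008.

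\bibitem{utkin} V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Berlin: Springer, 1992.

\end{thebibliography}

\end{document}
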